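# I Prefer to Say Only Some of It: The Price of Protecting User Consent with Many Optional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction when users choose which of $r$ optional features to disclose and the model must not learn from a refusal. For $r=1$, Leemann, Pawelczyk, Eberle and Kasneci proved that Protected User Consent (PUC) is the best such model and never loses to the model that ignores optional data. We extend their theorem to every $r$, with sharp constants. PUC remains optimal, and its loss is at most $W=\binom{r}{\lfloor r/2\rfloor}$ times the base loss for every nonnegative loss function. The worst-case factor is exactly $W$ for absolute error, $\frac W4\big(1+\frac2r+O(r^{-2})\big)$ for squared error, and $(1+o(1))\,2^r/(r\ln2)$ for cross-entropy. For the last two losses, the original guarantee holds with two features and fails with three. We then construct rules that ignore refusals and never lose to the base model, and we prove that their worst-case benefit is optimal for absolute error and optimal up to a constant for squared error. Finally, we determine the asymptotic minimax error of estimating PUC on a finite feature space.

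## 1 Introduction

Data protection law increasingly lets people decide, item by item, what an automated system may know about them. Consider a health insurer whose customers must state their age and may add fitness data, a blood test or a genetic screening. Customers tend to hand in favorable results, so a missing item is informative.

Three interests meet here. Customers who withhold an item do not want the omission used as evidence. Customers who provide it want it taken into account. The insurer wants predictions at least as accurate as those it made before offering the choice.

Leemann et al. (2024) reconciled these interests for one optional feature. Their PUC model has the smallest loss under an Availability Inference Restriction (their Theorem 1), and this loss is at most that of the base feature model (their Corollary 1). They also define PUC for $r$ features and show how to learn it, but prove neither statement for it. With several features, a customer can share one item and withhold another. We show that this changes the theory substantially.

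**Contribution.**

- **Analysis.** We determine the worst-case price of protection for $r$ features: exactly for absolute error, to second order for squared error, and to first order for cross-entropy (Theorem 1).
- **Threshold.** For squared error and cross-entropy, protection is compatible with non-degradation in every population if and only if $r\le2$ (Corollary 1).
- **Algorithm.** We give rules that are blind to refusals and never degrade performance. Matching bounds apply to all refusal-blind rules (Theorem 2).
- **Estimation.** For labels in $[0,1]$, we replace the known finite-sample bound of order $2^r|\mathcal X|^2/N$ by $|\mathcal X|/(4(N+1))$ and show that the constant is optimal (Theorem 3).

## 2 Related Work

**Optional Personal Data.** The setting, the PUC predictor and the non-degradation property are due to Leemann et al. (2024), the closest earlier work. Suriyakumar et al. (2023) show that personalization can harm groups who supply attributes. Joren et al. (2023) build opt-in systems, including sequential ones, with baseline guarantees. Krishnaswamy et al. (2021) and Liu and Garg (2021) study strategic withholding. We know of no earlier bound on the loss of PUC relative to the base model for $r\ge2$.

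**Prediction with Missing Values.** At the population level, PUC coincides with the complete-case submodels studied by Fletcher Mercaldo and Blume (2020). Those authors show that submodels exploiting the missingness pattern do at least as well. Catoire et al. (2026) note that complete-case submodels are generally inconsistent for the usual prediction targets. Theorem 1 also gives worst-case risk bounds for this method.

**Extremal Set Theory and Online Algorithms.** We use the theorems of Sperner (1928) and Dilworth (1950), and Lubell's (1966) idea of averaging over a random maximal chain. Our counting of immediate supersets was suggested by bounds for fork-free families (De Bonis and Katona 2007). For squared error, Lemma 1 is related to the fact that the identity minus the Cesàro operator is a contraction (Brown et al. 1965). The proof of Theorem 2 borrows doubling and geometrically growing stakes from online algorithms (see El-Yaniv et al. 2001).

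## 3 Problem Formulation

### 3.1 Formalization and Notation

A user has base features $B$, optional features $Z=(Z_1,\dots,Z_r)$ and a label $Y$. The user discloses the features in a set $T\subseteq[r]$, called the *pattern*. A *population* $P$ is a law of $(B,T,Z_T,Y)$. A *model* $f$ consists of one function $f_S(B,Z_S)$ for each pattern $S$.

Fix a loss $\ell\ge0$. We abbreviate $\ell(f_S(B,Z_S),Y)$ to $\ell(f_S)$ and write $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The loss of a model is $L(f)=\sum_S\mathbb E[\ell(f_S);T=S]$.

The *pool* of $S$ is the event $U_S=\{T\supseteq S\}$. Let $m_S(B,Z_S)$ be a best predictor on this pool:

$$\mathbb E[\ell(m_S);U_S]\le \mathbb E[\ell(\varphi);U_S]\qquad\text{for all }\varphi=\varphi(B,Z_S).\tag{1}$$

We assume that these minimizers exist. For absolute error, squared error and cross-entropy they are conditional medians, means and class probabilities.

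The *base feature model* is $g=m_\emptyset$, and we assume that its loss $L_{\rm base}$ is finite. The *PUC model* is $(m_S)_S$. Its loss is

$$L_{\rm PUC}=\sum_S L_S,\qquad L_S=\mathbb E[\ell(m_S);T=S].$$

Throughout, $h=\lfloor r/2\rfloor$ and $W=\binom rh$.

### 3.2 Desiderata

**Desideratum 1: Protection.** Leemann et al. state their restriction for $r=1$. We impose it on every pattern that contains a refusal.

**Definition 1 (Availability Inference Restriction, AIR).** A model satisfies AIR if $\mathbb E[\ell(f_S);T=S]\ge L_S$ for all $S\ne[r]$.

Because this definition refers to $m_S$, we also give one that needs no benchmark. A *rule* assigns a model $f[P]$ to each population. Let $P^S$ be the population obtained by replacing $T$ with $T\cap S$. This erases all features and sharing decisions outside $S$.

**Definition 2 (Refusal-blindness).** A rule is refusal-blind if $f_S[P]=f_S[P^S]$ for all $P$ and $S$.

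Problem (1) is determined by $P^S$, and we choose its solution $m_S$ as a function of $P^S$.

**Desideratum 2: Performance.** The loss should be small. In particular, we want *Predictive Non-Degradation* (PND), which means $L(f)\le L_{\rm base}$.

## 4 Protecting User Consent with r Features

### 4.1 Optimality

Both forms of protection lead to PUC. This is the easy part of the extension. All proofs are in Appendix A.

**Proposition 1 (r-dimensional optimality).**

(a) PUC has minimal loss among all models that satisfy AIR.

(b) Up to the choice of minimizers in (1), PUC is the only refusal-blind rule with the following property: for every $S$, it predicts optimally for pattern $S$ whenever nobody discloses a feature outside $S$.

### 4.2 The Price of Protection

Define

$$\rho_r(\ell)=\sup\{L_{\rm PUC}/L_{\rm base}\;:\;P\text{ has }r\text{ optional features and }L_{\rm base}>0\}.$$

By Proposition 1, this is the best factor that can be guaranteed under AIR. The result of Leemann et al. is $\rho_1=1$.

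**Theorem 1 (Price of protection).**

(a) Let $w$ be the largest number of pairwise incomparable patterns of positive probability. For every nonnegative loss, $L_{\rm PUC}\le w\,L_{\rm base}$. Hence $\rho_r\le W$, and equality holds for absolute error.

(b) For squared error and every $r\ge2$,
$$\frac W4\Big(1+\frac1{h+5}\Big)\;\le\;\rho_r\;\le\;\frac W4\Big(1+\frac1h\Big).$$

(c) For cross-entropy with any finite number of classes, at least two, $\rho_2=1$ and
$$\rho_r=(1+o(1))\,\frac{2^r}{r\ln 2}\qquad(r\to\infty).$$

Proposition 1(a) and Theorem 1(a) reduce to the earlier theorem and its corollary when $r=1$. They also extend that guarantee, with factor one, to any number of features disclosed in nested tiers, since then $w=1$.

**Corollary 1 (Threshold for non-degradation).** For squared error and for cross-entropy, every population admits a model satisfying both AIR and PND if and only if $r\le2$. For absolute error, this holds if and only if $r=1$.

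The failure arises because users who disclose everything belong to every pool. A small group of them can distort the predictions for many incomparable patterns at once, while their own gain is counted only once.

The upper bounds make no assumption on how users decide. The lower bounds satisfy the assumption $Y\perp T\mid B,Z$ of Leemann et al., because in each of them the features are binary and users disclose exactly the coordinates equal to one.

## 5 Implementing Protection without Degradation

By Corollary 1, a decision maker who insists on PND for large $r$ must give up AIR. Refusal-blindness can be kept.

### 5.1 Chain Models

Let $C=\{\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k\}$. The *chain model* $f^C$ gives a user the prediction $m_{S_j}$, where $S_j$ is the largest member of $C$ contained in $T$. For fixed $C$, this rule is refusal-blind.

**Lemma 1 (Chain models do not degrade).** For every nonnegative loss,
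$$L_{\rm base}-L(f^C)=\sum_{j=1}^k\mathbb E\big[\ell(m_{S_{j-1}})-\ell(m_{S_j});\,U_{S_j}\big],$$
and every summand is nonnegative.

For convex losses, averages of chain models therefore satisfy PND as well.

### 5.2 Theoretical Analysis

The base model is itself refusal-blind and satisfies PND, so we need a measure of benefit. Let

$$G_S=\mathbb E[\ell(g)-\ell(m_S);U_S]\ge0.$$

This is the gain of one-dimensional PUC when $S$ is treated as a single all-or-nothing feature. For $c>0$, call a rule *$c$-competitive* if, in every population,

$$L_{\rm base}-L(f)\ge c\max_S G_S.$$

Let $c_r(\ell)$ be the supremum of the values $c$ attained by refusal-blind rules.

**Theorem 2 (Best refusal-blind guarantee).**

(a) For every loss that is convex in the prediction, $c_r\ge1/(2^r-1)$. Equality holds for absolute error.

(b) For squared error and $r\ge2$,
$$\frac1{16W}\le c_r\le\frac4{W+4}.$$

Both lower bounds are achieved by averages of chain models.

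We next consider estimating PUC. Suppose that all features have finite alphabets, and let $\mathcal X$ be the set of records $x=(b,S,z_S)$. The pool of $x$ is $U_S\cap\{B=b,Z_S=z_S\}$. Let $m(x)$ and $\sigma^2(x)$ be the mean and variance of $Y$ on this pool.

Given $N$ independent samples from $P$, let $n_x$ be the number that fall in the pool of $x$, and let $s_x$ be the sum of their labels. For a constant $y_0$, put

$$\hat m(x)=\frac{y_0+s_x}{n_x+1}.$$

We measure error by the squared PUC-gap $\mathrm{Gap}^2=\mathbb E[(\hat m(X)-m(X))^2]$, averaged over the sample and a fresh record $X$ from $P$.

**Theorem 3 (Optimal finite-sample convergence).** Let $M$ be the maximum of $\sigma^2(x)$ and $(m(x)-y_0)^2$ over records of positive probability. Then
$$\mathrm{Gap}^2\le \frac{M|\mathcal X|}{N+1}.$$
For labels in $[0,1]$ and $y_0=\frac12$, we have $M\le\frac14$. For such labels,
$$\lim_{N\to\infty}N\inf_{\text{estimators}}\ \sup_P\ \mathrm{Gap}^2=\frac{|\mathcal X|}4.$$

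Theorem 4 of Leemann et al. has leading term $2^r|\mathcal X|^2(\max\sigma^2+\max m^2)/N$ and uses independent samples from their augmented distribution. With such samples, our upper bound is multiplied by $\mathbb E\,2^{|T|}\le2^r$, so it still saves a factor $|\mathcal X|$.

## 6 Evaluation on Explicit Populations

The following values are calculated directly. In each example $B$ is constant, $Z\in\{0,1\}^r$, and users disclose the coordinates equal to one.

**Nine users suffice.** Let $r=3$. Six users disclose everything and have label 1. Each of the three pairs of features is disclosed by one further user, with label 0. PUC predicts $6/7$ for these three users.

| Loss | Base model | PUC |
|---|---|---|
| Squared error | $12/54$ | $12/49$ |
| Cross-entropy | $\frac13\ln 6.75$ | $\frac13\ln7$ |

**Independent decisions do not help.** Let the $Z_i$ be independent fair bits and let $Y=\prod_iZ_i$. Then $m_S=2^{|S|-r}$. For squared error, $L_{\rm PUC}=2^{-r}((5/4)^r-1)$, while $L_{\rm base}<2^{-r}$.

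**The damage can be large in absolute terms.** Give pattern $[r]$ weight 1 and label 1. Give each set of size $h$ weight $p=W^{-1/2}$ and label 0. After normalization, the squared errors are $L_{\rm PUC}=(1+p)^{-3}$ and $L_{\rm base}=p(1+p)^{-2}$. For $r=10$ they are about $0.83$ and $0.056$.

## 7 Conclusion and Future Work

Protecting consent never costs accuracy relative to the base model when disclosures are nested. The same holds for two optional features under squared error or cross-entropy. In general the cost is exponential, at rates that we have determined. Refusal-blind rules can avoid this cost, but only by accepting an exponentially small worst-case share of the benefit.

The exact value of $\rho_r$ for fixed $r\ge3$ remains open for squared error and cross-entropy, as does the constant in Theorem 2(b). Our bounds describe the worst case, and it would be useful to know how closely real disclosure behavior approaches it.

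## A Proofs

We use two classical results. *Sperner's theorem* says that a family of pairwise incomparable subsets of $[r]$ has at most $W$ members. *Dilworth's theorem* says that a finite poset whose largest antichain has $w$ members can be partitioned into $w$ chains.

In the constructions of A.3–A.7, $B$ is constant, $Z\in\{0,1\}^r$ and $T=\{i:Z_i=1\}$. A population is then specified by a weight and a label distribution for each pattern, and unlisted patterns have weight zero. We may leave weights unnormalized, since this multiplies all losses and gains by the same factor.

### A.1 Proof of Proposition 1

(a) AIR gives $\mathbb E[\ell(f_S);T=S]\ge L_S$ for $S\ne[r]$. For $S=[r]$ the same inequality follows from (1), since $U_{[r]}=\{T=[r]\}$. Sum over $S$. PUC attains equality in every term.

(b) The users with pattern $S$ in $P^S$ are exactly the pool $U_S$ of $P$. Thus $f_S[P^S]$ is optimal for that pattern if and only if it satisfies (1). Nobody in $P^S$ discloses a feature outside $S$, and refusal-blindness gives $f_S[P]=f_S[P^S]$. So any rule with both properties is PUC. Conversely, PUC is refusal-blind by our choice of $m_S$, and it has the second property because $U_S=\{T=S\}$ when $T\subseteq S$ always holds. ∎

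### A.2 Proof of Lemma 1

Since $g$ is a competitor in (1), we have $\mathbb E[\ell(m_S);U_S]\le L_{\rm base}<\infty$ for all $S$. The pools $U_{S_j}$ decrease with $j$, so pointwise

$$\ell(g)-\ell(f^C_T)=\sum_{j=1}^k\big(\ell(m_{S_{j-1}})-\ell(m_{S_j})\big)\mathbf 1_{U_{S_j}},$$

and all terms are integrable. The predictor $m_{S_{j-1}}$ is a function of $(B,Z_{S_j})$. By (1), each term therefore has nonnegative expectation. ∎

### A.3 Proof of Theorem 1(a)

Partition the patterns of positive probability into $w$ chains, and add $\emptyset$ to each chain that lacks it. For a resulting chain $C$ and $S\in C$, the model $f^C$ predicts $m_S$ on $\{T=S\}$. Since $\ell\ge0$, Lemma 1 gives

$$\sum_{S\in C}L_S\le L(f^C)\le L_{\rm base}.$$

Summing over the chains gives $L_{\rm PUC}\le wL_{\rm base}$, and $w\le W$ by Sperner's theorem.

For absolute error, give $[r]$ weight 1 and label 1. Give each set of size $h$ weight $1-\delta$ and label 0. The pool of each such set has unique median 1, so $L_{\rm PUC}=W(1-\delta)$. The constant prediction 0 has loss 1, so $L_{\rm base}\le1$. Let $\delta\to0$. ∎

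### A.4 Proof of Theorem 1(b)

The upper bound follows from a stronger inequality that weights each pattern by its size.

**Lemma 2.** For squared error,
$$L_\emptyset+L_{[r]}+\sum_{j=1}^{r-1}\frac{4(r-j)}{r-j+1}\binom rj^{-1}\sum_{|S|=j}L_S\;\le\;L_{\rm base}.$$

*Proof.* Subtracting $g(B)$ from the label and all predictions, we may assume that $Y$ is square integrable. Write $\|X\|_E^2=\mathbb E[X^2;E]$. Let $\emptyset=S_0\subset\dots\subset S_r=[r]$ be a uniformly random maximal chain, and write $\operatorname{av}$ for the average over it. Define

$$V_j=\{T\supsetneq S_j\},\qquad \mu_j=\mathbb E[Y\mid B,Z_{S_j},V_j].$$

We regard $\mu_j$ as a function of $(B,Z_{S_j})$, set to zero where it is undefined. It depends on the chain only through $S_j$. Put

$$e_j=\|Y-\mu_j\|_{V_j}^2,\qquad A_j=\|Y-\mu_{j-1}\|^2_{\{T=S_j\}},\qquad D_j=\|\mu_j-\mu_{j-1}\|_{V_j}^2,\qquad n_j=r-j+1.$$

*Step 1: decomposing the base loss.* We have $L_{\rm base}=L_\emptyset+\|Y-g\|^2_{V_0}\ge L_\emptyset+e_0$. Since $V_r$ is empty, $e_r=D_r=0$. On $V_j\subseteq V_{j-1}$, the residual $Y-\mu_j$ is orthogonal to functions of $(B,Z_{S_j})$. Hence

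$$e_{j-1}=\|Y-\mu_{j-1}\|^2_{V_{j-1}\setminus V_j}+D_j+e_j.$$

The event $V_{j-1}\setminus V_j$ contains the $n_j$ disjoint events $\{T=S_{j-1}\cup\{i\}\}$ with $i\notin S_{j-1}$. Given $S_{j-1}$, the set $S_j$ is uniform among these $n_j$ patterns. So the first term on the right has average at least $n_j\operatorname{av}A_j$. Telescoping gives

$$L_{\rm base}\ge L_\emptyset+\sum_{j=1}^r\operatorname{av}(n_jA_j+D_j).\tag{2}$$

*Step 2: a bound for one pattern.* Fix the chain and $1\le j\le r-1$. Put $n=n_j\ge2$ and $\kappa=\frac{n}{4(n-1)}$. We claim that

$$L_{S_j}\le\kappa\,(nA_j+D_j).\tag{3}$$

All three quantities are integrals over subsets of $U_{S_j}$, so we condition on $U_{S_j}$ and $(B,Z_{S_j})$. Let $t$ be the conditional probability of $V_j$. If $t=1$, there is no contribution to the left side. Otherwise, let $y$ and $v$ be the conditional mean and variance of $Y$ on $\{T=S_j\}$. Put $a=y-\mu_{j-1}$ and $d=\mu_j-\mu_{j-1}$.

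Since $m_{S_j}=(1-t)y+t\mu_j$, the contributions to $L_{S_j}$ and to $nA_j+D_j$ are, respectively,

$$(1-t)v+(1-t)t^2(a-d)^2\qquad\text{and}\qquad n(1-t)v+n(1-t)a^2+td^2.$$

The variance terms compare as required, because $\kappa n\ge1$ is equivalent to $(n-2)^2\ge0$. This also settles the case $t=0$. For $0<t<1$, Cauchy–Schwarz gives

$$(1-t)t^2(a-d)^2\le(1-t)t^2\Big(\frac1{n(1-t)}+\frac1t\Big)\big(n(1-t)a^2+td^2\big).$$

The coefficient of the last bracket equals $t-\frac{n-1}{n}t^2$, which is at most $\kappa$. This proves (3).

*Step 3: combining the bounds.* By (1), $L_{[r]}\le A_r=n_rA_r+D_r$. Insert this and (3) into (2). Since $S_j$ is uniform among the sets of size $j$, the lemma follows. ∎

**Upper bound.** Let $\psi(i)=\frac14\binom ri(1+\frac1i)$ for $1\le i\le r-1$. In Lemma 2, a set of size $r-i$ has coefficient $1/\psi(i)$. Since $\psi(1)=r/2\ge1$, we obtain $\rho_r\le\max_i\psi(i)$. Moreover,

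$$\frac{\psi(i+1)}{\psi(i)}=\frac{(r-i)\,i\,(i+2)}{(i+1)^3}.$$

If $i<h$, then $r-i\ge i+2$, and the ratio exceeds 1 because $i(i+2)^2>(i+1)^3$. If $i\ge h$, then $r-i\le i+1$, and the ratio is below 1. The maximum is therefore $\psi(h)=\frac W4(1+\frac1h)$.

**Lower bound.** Let $k=r-h$, so that $1\le k\le r-1$ and $\binom rk=W$. Take the following population:

- $[r]$ has weight 1 and label 1;
- each set of size $k$ has weight 1 and label 0;
- each set of size $k-1$ has weight $h+2$ and label 0.

As before, $L_{\rm base}\le1$. A set of size $k$ receives the prediction $\frac12$ and contributes $\frac14$. A set of size $k-1$ has $h+1$ supersets of size $k$, so its pool has weight $2(h+2)$. It receives the prediction $\frac1{2(h+2)}$ and contributes $\frac1{4(h+2)}$. There are $\binom r{k-1}=\frac{Wk}{h+1}\ge\frac{Wh}{h+1}$ such sets. Since $h\ge1$,

$$\rho_r\ge\frac W4\Big(1+\frac h{(h+1)(h+2)}\Big)\ge\frac W4\Big(1+\frac1{h+5}\Big).\qquad∎$$

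### A.5 Proof of Theorem 1(c)

Predictions are now probability vectors, and $\ell(f,k)=-\ln f(k)$. Terms with zero weight are read as zero.

**Two features.** Let $V=\{T=\{1,2\}\}$. Then

$$L_{\rm PUC}-L_{\rm base}=\sum_{i=1}^2\mathbb E\big[\ell(m_{\{i\}})-\ell(g);T=\{i\}\big]-G_{\{1,2\}}.$$

We show that each summand is at most $\frac12G_{\{1,2\}}$. Condition on $U_{\{i\}}$ and $(B,Z_i)$. Let $\alpha_k$ and $\beta_k$ be the conditional probabilities of $V\cap\{Y=k\}$ and $\{T=\{i\},Y=k\}$, and discard classes for which both vanish. Let $\mu$ be the conditional law of $Y$ on $V$. Define

$$\xi_k=\alpha_k+s\beta_k,\qquad \xi=\sum_k\xi_k,\qquad \beta=\sum_k\beta_k,\qquad \phi(s)=\sum_k\xi_k\ln\frac{\xi_k}{\xi}.$$

The function $\phi$ is continuous on $[0,2]$ and smooth for $s>0$, with

$$\phi'(s)=\sum_k\beta_k\ln\frac{\xi_k}\xi,\qquad \phi'''(s)=\frac{\beta^3}{\xi^2}-\sum_k\frac{\beta_k^3}{\xi_k^2}.$$

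Jensen's inequality for $u\mapsto u^3$, with weights $\xi_k/\xi$ and points $\beta_k/\xi_k\ge0$, gives $\phi'''\le0$. Thus $\phi'$ is concave, and $\phi(2)-\phi(0)=\int_0^2\phi'\le2\phi'(1)$. Together with Gibbs' inequality, this yields

$$\sum_k(\alpha_k+2\beta_k)\ln g(k)\le\phi(2)\le\sum_k\alpha_k\ln\mu(k)+2\sum_k\beta_k\ln m_{\{i\}}(k).$$

Rearranging and integrating gives

$$\mathbb E\big[\ell(m_{\{i\}})-\ell(g);T=\{i\}\big]\le\tfrac12\,\mathbb E[\ell(g)-\ell(\mu);V]\le\tfrac12G_{\{1,2\}},$$

where the last step uses (1) for $S=\{1,2\}$. Hence $\rho_2\le1$. Equality holds when nobody discloses anything.

**Asymptotic upper bound.** By conditioning, it suffices to treat constant $B$. Write $g_k=P(Y=k)$, so that $L_{\rm base}=\sum_kg_k\ln(1/g_k)$. We may assume that $0<g_k<1$ for all $k$. For each $S$ and $k$,

$$\mathbb E\Big[\frac1{m_S(k)}-1;\,T=S,\,Y=k\Big]\le\mathbb E\Big[\frac{1-m_S(k)}{m_S(k)};\,U_S,\,Y=k\Big]\le\mathbb E[1-m_S(k);U_S]\le1-g_k.$$

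Sum over $S$ and apply Jensen's inequality conditionally on $Y=k$. This gives

$$L_{\rm PUC}\le\sum_kg_k\ln\Big(1+\frac{2^r(1-g_k)}{g_k}\Big).$$

If $g_k\le\frac12$, the $k$-th term is at most $g_k\ln(2^r/g_k)\le(r+1)g_k\ln(1/g_k)$. At most one class has $g_k=1-\varepsilon>\frac12$. By concavity of the logarithm, its term is at most $\ln(1+2^r\varepsilon)$. In that case the other classes give $L_{\rm base}\ge\varepsilon\ln(1/\varepsilon)$. Therefore

$$\rho_r\le r+1+\sup_{0<\varepsilon<1/2}\frac{\ln(1+2^r\varepsilon)}{\varepsilon\ln(1/\varepsilon)}.$$

Let $r$ be large. For $\varepsilon\le r^32^{-r}$, the fraction is at most $2^r/(r\ln2-3\ln r)$. For larger $\varepsilon$, it is at most $2^r\ln(1+r^3)/(r^3\ln2)$, because $\ln(1+u)/u$ is decreasing. This proves the upper bound.

**Asymptotic lower bound.** Let $J$ be the set of integers $s$ with $|s-r/2|\le r^{2/3}$, and let $s_+=\max J$. For large $r$ we have $J\subseteq[1,r-1]$. Give $[r]$ weight 1 and label 1. Give each set of size $s\in J$ weight $w_s=r^{2(s_+-s+1)}$ and label 0.

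Such a set has at most $r^i$ supersets of size $s+i$. Its pool therefore has weight

$$q\le1+w_s\sum_{i\ge0}r^{-i}=w_s(1+O(1/r)),$$

uniformly in $s$. It contributes $-w_s\ln(1-1/q)\ge w_s/q\ge1-O(1/r)$ to the PUC loss. By Chebyshev's inequality there are $(1-o(1))2^r$ such sets.

The total weight $K$ is at most $2^rr^{4r^{2/3}+2}$. Hence

$$L_{\rm base}=\ln K+(K-1)\ln\frac K{K-1}\le\ln K+1\le(1+o(1))\,r\ln2.\qquad∎$$

### A.6 Proof of Corollary 1

By Proposition 1(a), AIR and PND are compatible in a population exactly when $L_{\rm PUC}\le L_{\rm base}$. Theorem 1 gives this inequality for $r=1$. It also gives it for $r=2$ under squared error and cross-entropy; in part (b), take $W=2$ and $h=1$.

The nine-user population of Section 6 violates the inequality for both losses when $r=3$. Adding features that nobody discloses covers $r>3$. For absolute error, $\rho_r=W>1$ whenever $r\ge2$. ∎

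### A.7 Proof of Theorem 2

We call $L_{\rm base}-L(f)$ the *gain* of $f$. For $R\subseteq S$ we have $(P^S)^R=P^R$. A refusal-blind rule therefore uses the same $f_R$ in $P$ and in $P^S$. Likewise, $m_R$ and $G_R$ are the same in both populations.

**Convex losses: a rule.** Average the predictions of the $2^r-1$ chain models $f^{\{\emptyset,S\}}$ with $S\ne\emptyset$. This rule is refusal-blind. By convexity, its gain is at least $(2^r-1)^{-1}\sum_{S\neq\emptyset}G_S\ge(2^r-1)^{-1}\max_SG_S$.

**Absolute error: no rule does better.** Fix a $c$-competitive refusal-blind rule and $0<\delta\le4^{-r}$. Put $u_\emptyset=-\delta^{r+1}$ and $u_S=\delta^{r+1-|S|}$ for $S\ne\emptyset$. Let $T$ be uniform, and let $Y\in\{0,1\}$ satisfy

$$\mathbb E[2Y-1;T=S]=\sum_{R\supseteq S}(-1)^{|R\setminus S|}u_R.$$

This is possible because the right side has absolute value at most $2^r\delta\le2^{-r}$. Möbius inversion gives $\mathbb E[2Y-1;U_S]=u_S$. Hence $g=0$ and $G_S=u_S$ for $S\ne\emptyset$.

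Clip the rule's predictions $f_S$ to $[0,1]$, which can only lower their loss. Write $f_S=\sum_{R\subseteq S}\hat f_R$, so that $|\hat f_R|\le2^r$. For $S\ne\emptyset$, competitiveness in $P^S$ gives

$$c\,u_S\le\mathbb E[(2Y-1)f_{T\cap S}]=\sum_{R\subseteq S}\hat f_Ru_R\le(\hat f_S+4^r\delta)\,u_S.$$

Consequently,

$$1\ge f_{[r]}-f_\emptyset=\sum_{S\ne\emptyset}\hat f_S\ge(2^r-1)(c-4^r\delta).$$

Letting $\delta\to0$ proves (a).

**Squared error: a rule.** Fix a partition of the nonempty subsets of $[r]$ into $W$ chains. Scan each chain upwards, starting with $\emptyset$ as the only kept set. Keep $S$ if $G_S>4G_R$, where $R$ is the most recently kept set. Then average the predictions of the $W$ chain models formed by the kept sets. Whether $S$ is kept depends only on values $G_Q$ with $Q\subseteq S$, so the rule is refusal-blind.

Suppose that $G^*=\max_QG_Q>0$, and consider the chain containing a maximizer. Let $R\subsetneq S$ be its last two kept sets. Then $G_S\ge G^*/4$ and $G_R<G_S/4$. For squared error, orthogonality gives $G_Q=\|m_Q-g\|_{U_Q}^2$ and shows that the last summand in Lemma 1 equals $\|m_S-m_R\|_{U_S}^2$. Since $U_S\subseteq U_R$,

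$$\|m_S-m_R\|_{U_S}\ge\sqrt{G_S}-\sqrt{G_R}\ge\tfrac12\sqrt{G_S}.$$

This chain model gains at least $G^*/16$, and all the others gain at least zero. By convexity, the average gains at least $G^*/(16W)$. If $G^*=0$, the rule returns $g$.

**Squared error: an upper bound for all rules.** Fix a $c$-competitive refusal-blind rule and $\delta>0$. Give $[r]$ weight 1 and label 1. Give each set of size $h$ weight $\delta$ and label $-1/(2\delta)$. Give each smaller set weight 1. Choose the labels of these smaller sets, in order of decreasing size, so that every pool $U_R$ with $|R|<h$ has weighted label sum zero.

Since $h\ge1$, we have $g=0$ in $P$ and in every $P^S$. In each of these populations the gain equals

$$\sum_Q(2f_Qv_Q-w_Qf_Q^2),$$

where $w_Q$ and $v_Q$ are the weight and the weighted label sum of pattern $Q$ in that population.

First let $|R|<h$. In $P^R$ all pool sums vanish, so all $v_Q$ vanish by Möbius inversion. The gain must be nonnegative and $w_R>0$, so $f_R=0$.

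Next let $|S|=h$. In $P^S$, pattern $S$ has weight $1+\delta$ and label sum $\frac12$. Therefore

$$f_S\ge f_S-(1+\delta)f_S^2\ge c\,G_S=\frac c{4(1+\delta)}.$$

Finally, consider $P$. Pattern $[r]$ gains at most $1=G_{[r]}$, each set $S$ of size $h$ gains at most $-f_S$, and the smaller sets gain zero. Hence

$$c\le1-\frac{Wc}{4(1+\delta)}.$$

Letting $\delta\to0$ gives $c\le4/(W+4)$. ∎

### A.8 Proof of Theorem 3

**Upper bound.** The denominator $n_x+1$ and the binomial identity below also appear in the proof of Leemann et al. The improvement comes from using every sample in every pool that contains it.

Let $p(x)>0$ be the probability of the record $x$, and let $q(x)\ge p(x)$ be the probability of its pool. Given $n_x=n$, the mean squared error at $x$ is

$$\frac{n\sigma^2(x)+(m(x)-y_0)^2}{(n+1)^2}\le\frac M{n+1}.$$

Since $n_x\sim\mathrm{Bin}(N,q(x))$,

$$\mathbb E\frac1{n_x+1}=\frac{1-(1-q(x))^{N+1}}{(N+1)q(x)}.$$

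It follows that

$$\mathrm{Gap}^2\le\frac M{N+1}\sum_{x:\,p(x)>0}\frac{p(x)}{q(x)}\le\frac{M|\mathcal X|}{N+1}.$$

The augmented distribution of Leemann et al. reweights a user by $2^{|T|}$ and keeps a uniformly random subset of $T$. It produces $x$ with probability $q(x)/\mathbb E\,2^{|T|}$, and the label then has the law of the pool of $x$. Counting augmented samples equal to $x$ therefore gives the same bound multiplied by $\mathbb E\,2^{|T|}$.

**Lower bound.** Take $p(b,S,z_S)\propto\delta^{|S|}$. Every other record in the pool of $x$ has a larger pattern, so $p(x)/q(x)\to1$ for all $x$ as $\delta\to0$.

Given the record $x$, let $Y\sim\mathrm{Bernoulli}(\theta_x)$. Give the $\theta_x$ independent $\mathrm{Beta}(\gamma,\gamma)$ priors. They remain independent under the posterior. Since $m(x)$ is a linear combination of them in which $\theta_x$ has coefficient $p(x)/q(x)$,

$$\operatorname{Var}(m(x)\mid\text{data})\ge\frac{p(x)^2}{q(x)^2}\operatorname{Var}(\theta_x\mid\text{data}).$$

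If the record $x$ occurs $n$ times, the expected posterior variance of $\theta_x$ is $\frac{\gamma}{2(2\gamma+1)(2\gamma+n)}$. This is convex in $n$, and $\mathbb En=Np(x)$. Every estimator therefore has Bayes risk at least

$$\sum_xp(x)\,\frac{p(x)^2}{q(x)^2}\cdot\frac{\gamma}{2(2\gamma+1)(2\gamma+Np(x))}.$$

Multiply by $N$ and let $N\to\infty$. Then let $\gamma\to\infty$ and $\delta\to0$. The limit is $|\mathcal X|/4$, which matches the upper bound. ∎
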